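\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Ultrametricity in Restricted Boltzmann Machines\\ with Arbitrary Weights and Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samples from a trained Restricted Boltzmann Machine (RBM) have been observed to be more ultrametric than its training data, although trained weights lie far outside the scope of the Parisi theory. We prove that ultrametricity is forced by the architecture together with any amount of noise. Take an RBM with layers of comparable size, arbitrary weights of bounded operator norm and arbitrary biases of bounded mean square, and add independent Gaussian noise of any fixed strength to these parameters. At every temperature the Gibbs measure is then asymptotically ultrametric, and the visible and hidden layers share one tree. No higher-order interactions are added and no parameter is assumed generic. The Parisi order parameter can be computed from a single sample and the noise. As a first application, the result extends to Deep Boltzmann Machines. As a second, the overlaps of the unperturbed zero-bias bipartite Sherrington-Kirkpatrick model are shown to converge in law and to obey the Parisi ansatz.
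\end{abstract}

\section{Introduction}

Spin glass theory is often used as a guide to neural networks, but its theorems usually assume independent random couplings. The couplings of a trained network are chosen to fit data and can be highly structured. It is therefore natural to ask which predictions of the theory survive training.

Hartnett, Parker and Geist \cite{HPG} examined this question for ultrametricity, the prediction that equilibrium states are arranged like the leaves of a tree \cite{MPSTV}. They analyzed the bipartite Sherrington-Kirkpatrick (SK) model by assuming the Parisi ansatz in each layer. They then trained a Restricted Boltzmann Machine (RBM), which has a Hamiltonian of the same form, and found that its samples were markedly more ultrametric than the MNIST images it had learned. They saw no analytic approach to general weights. They also pointed out a tension with the universal approximation theorem \cite{LRB}, by which a large enough RBM can reproduce any distribution, and suggested that there are two different large-$N$ regimes.

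In this paper we prove that there is an ultrametric regime, and that it requires no information about how the weights were obtained. If the layers have comparable sizes and the parameters are bounded in norm, then any fixed amount of Gaussian noise in the parameters makes the Gibbs measure ultrametric as $N\to\infty$.

The main rigorous result on ultrametricity is Panchenko's theorem \cite{Pan13} that it follows from the Ghirlanda-Guerra identities \cite{GG}, together with its extensions to several species and to vector spins \cite{Pan15,Potts,Vector}. For a general Hamiltonian these identities are obtained by adding random $p$-spin interactions of all orders with suitably chosen coefficients. This leaves the free energy unchanged, but the new Gibbs measure is not that of an RBM and need not resemble the original one. Aronow and Lopatto \cite{AL} recently removed the perturbation for mixed even $p$-spin models, including the SK model. These have a single species and independent centered couplings. For the bipartite SK model, whose covariance is not convex, even the free energy was found only in 2026 \cite{CIM,BM}. To our knowledge, ultrametricity of the unperturbed Gibbs measure has not been published for that model, or for RBMs with structured weights. Our main theorem uses no formula for the free energy, and in its setting the free energy need not converge.

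The proof has two parts. First, we show that the alternating products of the visible and hidden replica matrices, in the formal sense of $n\to0$ replicas, are ordinary observables. They are matrix elements of Chebyshev-type polynomials of the noise. Second, we study all pairs of replicas that can be produced at no extensive cost in free energy. If such a pair shared only part of its fluctuations at some scale, we could construct another one with about twice the Parisi parameter. This cannot go on, since the Parisi parameter is at most one. Panchenko's theorems are applied only to auxiliary constrained systems, and the observables from the first part carry the conclusion back to the unperturbed measure.\footnote{Several ingredients have precedents. Parisi and Ricci-Tersenghi \cite{PRT} argued that ultrametricity should follow from algebraic properties of powers of the replica matrix. The diagonalization of hierarchical matrices is due to M\'ezard and Parisi \cite{MP91}. Overlap constraints of zero free energy cost are central to the work of Subag \cite{Subag}. The subtractions in our polynomials are the Onsager terms of TAP iterations \cite{Bolthausen}. A different link between overlaps and random matrix spectra is proposed in \cite{PC}.}

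Sec.~\ref{sec:model} defines the model, states the main results and derives the replica algebra. Sec.~\ref{sec:rsb} contains the replica symmetry breaking analysis, which proves the general theorem. We apply it to restricted and deep Boltzmann machines in Sec.~\ref{sec:RBM} and to the bipartite SK model in Sec.~\ref{sec:SK}. Sec.~\ref{sec:conclusion} discusses what remains open.

\section{The Noisy Restricted Boltzmann Machine}\label{sec:model}

An RBM has visible spins $v\in\{-1,1\}^{N_v}$, hidden spins $h\in\{-1,1\}^{N_h}$ and Hamiltonian
\begin{equation}\label{eq:H}
H=-v^TWh-b^{(v)}\cdot v-b^{(h)}\cdot h .
\end{equation}
We put $N=N_v+N_h$ and assume $N_v/N\to\alpha_v>0$ and $N_h/N\to\alpha_h>0$. Each parameter is the sum of a deterministic part and a noise term,
\begin{equation}\label{eq:noise}
W=\bar W+\frac{w}{\sqrt N}\,g,\qquad b^{(v)}=\bar b^{(v)}+\gamma_v\,g^{(v)},\qquad b^{(h)}=\bar b^{(h)}+\gamma_h\,g^{(h)},
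\end{equation}
where all entries of $g,g^{(v)},g^{(h)}$ are independent standard Gaussians. The barred quantities represent the result of training. They may depend on $N$ in any way, subject to
\begin{equation}\label{eq:bounded}
\|\bar W\|_{\rm op}\le C_0,\qquad |\bar b^{(v)}|^2+|\bar b^{(h)}|^2\le C_0N .
\end{equation}
Replicas $(v^a,h^a)$ are independent samples from the Gibbs distribution $e^{-\beta H}/Z$. We write $\Prob$ and $\E$ for the joint law of the noise and the replicas. The overlaps are
\[
R^{v}_{ab}=\frac{v^a\cdot v^b}{N_v},\qquad R^{h}_{ab}=\frac{h^a\cdot h^b}{N_h}.
\]

\begin{theorem}\label{thm:RBM}
Fix any $\beta,w,\gamma_v,\gamma_h>0$ and any sequence of parameters obeying Eq.~\eqref{eq:bounded}. Every subsequential limit in law of the overlaps has the following properties almost surely.
\begin{enumerate}
\item[(i)] Ultrametricity: $R^I_{12}\ge\min(R^I_{13},R^I_{23})\ge0$ for $I\in\{v,h\}$.
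\item[(ii)] Synchronization: the differences $\Delta^I=R^I_{12}-R^I_{13}$ satisfy
\[
\Delta^v\Delta^h\ge\kappa\big((\Delta^v)^2+(\Delta^h)^2\big),
\]
where $\kappa>0$ depends only on $\beta,w,\gamma_v,\gamma_h,C_0$ and $\alpha_v$.
\end{enumerate}
\end{theorem}

Since the sequence is arbitrary, the probability of violating (i) or (ii) by a fixed amount tends to zero uniformly over all parameters obeying Eq.~\eqref{eq:bounded}. Part (ii) says that the two layers order the sides of a triangle in the same way, ties included.

\subsection{Generalized Overlaps}

We will absorb the barred parameters into a reference measure. Let $\mu_N$ be any deterministic, finitely supported probability measure on pairs $\sigma=(\xi,\eta)\in\R^{n_v}\times\R^{n_h}$, where $|\xi|,|\eta|$ are bounded uniformly in $N$, $n_v/N\to\alpha_v$ and $n_h/N\to\alpha_h$. Let $M$ be an $n_v\times n_h$ matrix of independent centered Gaussians of variance $1/N$. The Gibbs measure and the overlaps are
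\begin{equation}\label{eq:G}
G_N(\dd\sigma)\propto e^{N\xi^TM\eta}\mu_N(\dd\sigma),\qquad A_{ab}=\xi^a\cdot\xi^b,\qquad B_{ab}=\eta^a\cdot\eta^b .
\end{equation}
The RBM is the case
\begin{equation}\label{eq:embed}
\xi=\Big(\sqrt{\beta w/N}\;v,\ \gamma_h\sqrt{\beta/w}\Big),\qquad
\eta=\Big(\sqrt{\beta w/N}\;h,\ \gamma_v\sqrt{\beta/w}\Big),
\end{equation}
in which the last row and column of $M$ supply the noise in the biases.

A \emph{word} $\omega$ is a nonempty alternating string of the letters $A$ and $B$. To define a matrix $P_\omega$, write down a factor $M$ for each consecutive $AB$ in $\omega$ and a factor $M^T$ for each consecutive $BA$. Then sum over all ways of replacing disjoint adjacent pairs $MM^T$ by $-\alpha_h$ and $M^TM$ by $-\alpha_v$. For example,
\[
P_A=I,\quad P_{AB}=M,\quad P_{ABA}=MM^T-\alpha_h,\quad P_{ABAB}=MM^TM-(\alpha_v+\alpha_h)M .
\]
If $\omega$ begins with $A$ and ends with $B$, we define the generalized overlap
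\[
[\omega]_{ab}=(\xi^a)^TP_\omega\,\eta^b .
\]
The other cases are analogous, with $\xi$ at an end marked $A$ and $\eta$ at an end marked $B$. Thus $[A]=A$ and $[B]=B$. We extend the bracket linearly, and assign the identity matrix to the empty word.

In these definitions we replace $M$ by its Euclidean projection onto $\{\|M\|_{\rm op}\le L\}$, where $L=\sqrt{\alpha_v}+\sqrt{\alpha_h}+1$. This changes nothing outside an event of probability $e^{-cN}$. It makes each $[\omega]_{ab}$ bounded and Lipschitz in $M$ for the Frobenius norm, uniformly in $N$.

The \emph{data} of $k$ replicas is the family $D=([\omega])_\omega$ of $k\times k$ matrices. We use the metric $d(D,D')=\sum_\omega\epsilon_\omega|D_\omega-D'_\omega|$, with weights $\epsilon_\omega>0$ so small that $d(D,D')$ is a bounded Lipschitz function of $M$ for fixed $D'$. By compactness, the data of infinitely many replicas converge in law along subsequences. In a limit, $\cF_n$ denotes the $\sigma$-algebra generated by the data of the first $n$ replicas.

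We will use three hypotheses.
\begin{enumerate}
\item[(T)] \emph{Thermal fluctuations.} For some $\delta>0$ and all large $N$, the overlap matrices of four replicas satisfy $A,B\succeq\delta I$ with probability at least $1-e^{-\delta N}$.
\item[(F)] \emph{Random fields.} The last coordinates of $\xi$ and $\eta$ are fixed nonzero constants.
\item[(S)] \emph{Single phase.} In the limit, $[\omega]_{11}=[\omega]_{22}$ almost surely for every word.
\end{enumerate}

\begin{theorem}\label{thm:main}
Assume (T), take any subsequential limit, and assume either (F) or (S). Each replica $a$ has nondecreasing functions $A^{(a)},B^{(a)}:(0,1]\to[0,\infty)$, determined by its own data $([\omega]_{aa})_\omega$ through Eqs.~\eqref{eq:XY} and \eqref{eq:rep} below, such that almost surely:
\begin{enumerate}
\item[(a)] The arrays $|A_{ab}|$ and $|B_{ab}|$ are ultrametric, and $A_{12}B_{12}\ge0$. Under (F) both overlaps are nonnegative, even after the constant coordinates are removed.
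\item[(b)] For $n\ge1$ and $U$ uniform on $(0,1)$, the law of $(|A_{1,n+1}|,|B_{1,n+1}|)$ given $\cF_n$ is
\[
\frac1n\,\mathrm{Law}_U\big(A^{(1)}(U),B^{(1)}(U)\big)+\frac1n\sum_{b=2}^n\delta_{(|A_{1b}|,|B_{1b}|)} .
\]
\item[(c)] The increments of $A^{(a)}$ and $B^{(a)}$ over any interval satisfy $\delta(\Delta A+\Delta B)\le L\sqrt{\Delta A\,\Delta B}$.
\end{enumerate}
\end{theorem}

Part (b) is the full set of Ghirlanda-Guerra identities, conditional on the phase of the first replica. For $n=1$ it says that one sample and the matrix $M$ determine the law of the absolute overlap between that sample and a fresh one.

\subsection{The Replica Algebra}

We will need measures on $k$-tuples of configurations of the form
\begin{equation}\label{eq:Gamma}
\Gamma_N\propto\exp\big(-N\tau_N\,d(D,D^0)+\psi_N\big)\,G_N^{\otimes k}.
\end{equation}
Here $D$ is the data of the tuple, $D^0$ is fixed, $\tau_N\to0$, and $\psi_N$ is a random function of the tuple that is independent of $M$. The Gibbs measure itself is the case $k=1$, $\tau_N=\psi_N=0$. For independent tuples $i,j$ drawn from $\Gamma_N$, each $[\omega]_{ij}$ is a $k\times k$ block, and $\cF_n$ refers to the first $n$ tuples.

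\begin{lemma}\label{lem:algebra}
In any subsequential limit, if $\omega$, $\omega'$ and $\omega\omega'$ are words and $i,j\le n$, then
\begin{equation}\label{eq:algebra}
[\omega\omega']_{ij}=\sum_{l=1}^n[\omega]_{il}[\omega']_{lj}-n\,\E\big([\omega]_{i,n+1}[\omega']_{n+1,j}\,\big|\,\cF_n\big).
\end{equation}
\end{lemma}

The right side is a matrix product over $n$ explicit replicas and $-n$ further ones.

\begin{proof}
By the symmetry between the layers, assume that $\omega$ ends with $A$. Fix a replica $a$ in tuple $i$ and a replica $b$ in tuple $j$. Let $p_\omega$ be $P_\omega^T$ applied to $\xi^a$ or $\eta^a$, and let $q_{\omega'}$ be $P_{\omega'}$ applied to $\xi^b$ or $\eta^b$. Then $[\omega]_{ac}=p_\omega\cdot\xi^c$ and $[\omega']_{cb}=\eta^c\cdot q_{\omega'}$ for every replica $c$.

Let $f$ be a bounded Lipschitz function of finitely many data of the first $n$ tuples. Gaussian integration by parts in $M$, along the vector field $V=p_\omega q_{\omega'}^T$, gives
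\begin{equation}\label{eq:ibp}
\E f\Big(p_\omega^TMq_{\omega'}-\frac{\operatorname{div}V}{N}\Big)
=\E f\Big(\sum_{l\le n}[\omega]_{il}[\omega']_{lj}-n[\omega]_{i,n+1}[\omega']_{n+1,j}\Big)_{ab}+O\Big(\tau_N+\frac1N\Big).
\end{equation}
The error terms come from differentiating the penalty and $f$.

Differentiating one factor of $P_\omega$ cuts the word as $\omega=\omega_1\omega_2$, with $P_{\omega_1}$ to the left of that factor and $P_{\omega_2}$ to its right. If the factor is $M$, the contribution to $\operatorname{div}V$ is $p_{\omega_1}^TP_{\omega_2}^Tq_{\omega'}=O(1)$. If it is $M^T$, the contribution is $(p_{\omega_1}\cdot q_{\omega'})\tr P_{\omega_2}$.

We have $N^{-1}\tr P_A\to\alpha_v$, while $N^{-1}\tr P_{\omega_2}\to0$ in probability for longer words. Indeed, the limiting trace of a monomial is a sum over non-crossing pairings. By inclusion-exclusion, $P_{\omega_2}$ retains only the pairings with no adjacent pair, and there are none. The derivatives of $q_{\omega'}$ are treated in the same way, so
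\[
N^{-1}\operatorname{div}V=\alpha_v\,p_{\omega_-}\cdot q_{\omega'}+\alpha_h\,p_\omega\cdot q_{\omega'_-}+o(1).
\]
Here $\omega_-$ is $\omega$ without its last letter, $\omega'_-$ is $\omega'$ without its first, and terms with an empty word are omitted. The projection of $M$ contributes an exponentially small error.

In $P_{\omega\omega'}$, the factor joining $\omega$ to $\omega'$ is either unpaired, paired to its left, or paired to its right. Hence the bracket on the left of Eq.~\eqref{eq:ibp} equals $[\omega\omega']_{ab}+o(1)$.
\end{proof}

\section{Replica Symmetry Breaking Analysis}\label{sec:rsb}

Throughout this section we assume (T).

\subsection{Review: Synchronization and Parisi Matrices}\label{sec:review}

We use the following results of Panchenko. See \cite[Sec.~5]{Vector} and \cite[Secs.~5--6]{Potts}, which rest on \cite{Pan13} and \cite[Sec.~3.2]{Book}.

For two $k$-tuples let $\mathsf R_{ij}$ be the block-diagonal matrix with blocks $A_{ij}$ and $B_{ij}$. Let $\psi_N$ be $N^{1/3}$ times a weighted sum, of bounded variance, of independent Gaussian processes with covariances $\prod_m(\lambda_m^T\mathsf R_{ij}^{\circ p}\lambda_m)^{n_m}$. Here $\circ p$ is an entrywise power and the $\lambda_m$ range over rational vectors in the unit cube. Add $\psi_N$ to the exponent of a random Gibbs measure on tuples. Suppose that the log partition function has fluctuations $O(\sqrt N)$ and that $\mathsf R_{11}$ converges to a constant.

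The weights can then be chosen so that every limit satisfies the Ghirlanda-Guerra identities for all these covariances. The identities are derived by integrating by parts in $\psi_N$, so the test functions may depend on all of our data. They have three consequences for $t_{ij}=\tr\mathsf R_{ij}$.
\begin{itemize}
\item The array $t$ is ultrametric.
\item If $\zeta$ is the law of $t_{12}$, then $t_{1,n+1}$ has law $n^{-1}(\zeta+\sum_{j=2}^n\delta_{t_{1j}})$ given $\cF_n$.
\item $\mathsf R_{12}=\Phi(t_{12})$ for a deterministic continuous nondecreasing function $\Phi$ with values in the symmetric positive semidefinite matrices.
\end{itemize}

Let $t(u)$, $0<u\le1$, be the left-continuous quantile function of $\zeta$. A \emph{Parisi matrix} $F$ is an array with a constant diagonal block $F_d$, and with off-diagonal blocks $F(u)$ when $t_{ij}=t(u)$. The first two properties determine the law of $(t_{13},t_{23})$ given $\cF_2$. They show that the product of two Parisi matrices, in the sense of Eq.~\eqref{eq:algebra}, is the Parisi matrix
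\begin{equation}\label{eq:product}
\begin{aligned}
(FF')_d&=F_dF'_d-\int_0^1FF',\\
(FF')(u)&=\hat F(u)F'(u)+F(u)\hat F'(u)+uF(u)F'(u)-\int_0^uFF',
\end{aligned}
\end{equation}
where $\hat F(u)=F_d-uF(u)-\int_u^1F$ and the products under the integrals are pointwise.

The transform $F\mapsto\hat F$ is multiplicative \cite{MP91}. For smooth functions, $\widehat{FF'}$ and $\hat F\hat F'$ agree at $u=1$ and both have differential $-u(\dd F\,\hat F'+\hat F\,\dd F')$. The general case follows by approximation. Solving $\dd\hat F=-u\,\dd F$ gives the inverse transform
\begin{equation}\label{eq:inverse}
F_d-F(1/s)=s\hat F(1/s)-\int_1^s\hat F(1/r)\,\dd r,\qquad s\ge1 .
\end{equation}

\subsection{Constrained Replicas}

Let $\cZ_k$ be the set of data of $k$ replicas that have \emph{zero cost}. That is, $D^0\in\cZ_k$ if
\[
\limsup_{N\to\infty}\frac1N\log\Prob\big(d(D,D^0)<\epsilon\big)=0\qquad\text{for every }\epsilon>0 .
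\]
The data of $k$ replicas in any limit of $G_N$ lie in $\cZ_k$ almost surely. Deleting a replica preserves zero cost. We call $D\in\cZ_2$ \emph{symmetric} if $[\omega]_{11}=[\omega]_{22}$ and $[\omega]_{12}=[\omega]_{21}$ for all words.

\begin{proposition}\label{prop:path}
Let $D^0=([\omega])_\omega\in\cZ_k$ with $k\in\{1,2\}$. There are left-continuous nondecreasing functions $A(u),B(u)$ on $(0,1]$, with positive semidefinite $k\times k$ values, having the following properties. Put $A_0=A(0+)$, $B_0=B(0+)$, and for $s=1/u$ define
\begin{equation}\label{eq:XY}
X(s)=[A]-uA(u)-\int_u^1A,\qquad Y(s)=[B]-uB(u)-\int_u^1B .
\end{equation}
Let $\omega_s$ be the ordinary matrix product obtained by substituting $X(s),Y(s)$ for $A,B$ in $\omega$.
\begin{enumerate}
\item[(a)] $X$ and $Y$ are right-continuous, nondecreasing and at least $\delta I$. Under (F), $A_0,B_0\succeq\gamma\one\one^T$ for some $\gamma>0$, where $\one$ is the all-ones vector.
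\item[(b)] If $\partial\omega$ is the derivative of $\omega_\infty$ when $(X(\infty),Y(\infty))$ is moved in the direction $(A_0,B_0)$, then
\begin{equation}\label{eq:rep}
[\omega]=\omega_\infty+\int_1^\infty(\omega_\infty-\omega_s)\,\dd s+\partial\omega .
\end{equation}
\item[(c)] For each $s\ge1$ and $l\le k$ there is a symmetric element of $\cZ_2$ whose diagonal entries are $[\omega]_{ll}$ and whose off-diagonal entries are $[\omega]_{ll}-(T_s\omega)_{ll}$, where
\[
T_s\omega=s\,\omega_s-\int_1^s\omega_r\,\dd r .
\]
\item[(d)] If $k=1$, the increments of $A(u),B(u)$ satisfy $\delta(\Delta A+\Delta B)\le L\sqrt{\Delta A\,\Delta B}$.
\end{enumerate}
\end{proposition}

We call $(X,Y,A_0,B_0)$ a \emph{path} for $D^0$.

\begin{proof}
Write $d=d(D,D^0)$ and let $\langle\cdot\rangle$ denote the average under $G_N^{\otimes k}$. Along a subsequence, $\Prob(d<\epsilon_N)\ge e^{-N\epsilon_N}$ with $\epsilon_N\to0$. The nonpositive variable $N^{-1}\log\langle e^{-Nd}\rangle$ is then at least $-2\epsilon_N-N^{-1}\log2$ with probability at least $\frac12e^{-N\epsilon_N}$. It is Lipschitz in $M$, so it deviates from its mean by more than $x$ with probability at most $2e^{-cNx^2}$. Therefore it tends to zero in probability.

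Take $\psi_N$ as in Sec.~\ref{sec:review}. Under (F), we omit the constant coordinates when forming $\mathsf R$. By Jensen's inequality, the normalizing constant in Eq.~\eqref{eq:Gamma} is at least $e^{-N\delta_N}$ with probability tending to one, for some $\delta_N\to0$ that does not depend on $\tau_N\in[0,1]$. Thus, for any event $\mathcal E$ defined by the data of $n$ tuples,
\[
\E\,\Gamma_N^{\otimes n}(\mathcal E)\le o(1)+e^{nN\delta_N+Cn^2N^{2/3}}\;\E\big\langle1_{\mathcal E}\,e^{-N\tau_N(d_1+\dots+d_n)}\big\rangle .
\]
Choose $\tau_N\to0$ with $\tau_N\gg\delta_N+N^{-1/3}$. Then the data of one tuple converge to $D^0$. Moreover, every point in the support of a limit law of $n$ tuples belongs to $\cZ_{kn}$.

The log partition function has fluctuations $O(\sqrt N)$ by Gaussian concentration, so Sec.~\ref{sec:review} applies. In a limit, $A$ and $B$ are Parisi matrices, and we let $A(u),B(u)$ be their off-diagonal blocks. Under (F) these dominate the contribution of the constant coordinates. By Lemma~\ref{lem:algebra} and induction on length, every word is a Parisi matrix, with a left-continuous off-diagonal block $\omega(u)$ given by Eq.~\eqref{eq:product}. Its transform is $\omega_s$, so Eq.~\eqref{eq:inverse} reads
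\begin{equation}\label{eq:offdiag}
\omega(1/s)=[\omega]-T_s\omega .
\end{equation}
By left-continuity, for every $u$ the data with diagonal blocks $[\omega]$ and off-diagonal blocks $\omega(u)$ lie in the support of the limit law, and hence in $\cZ_{2k}$. Keeping the $l$-th replica of each tuple proves (c). At $u=1$, hypothesis (T) gives $X(1)=[A]-A(1)\succeq\delta I$, and likewise for $Y$. This proves (a).

Eq.~\eqref{eq:offdiag} with $\omega=A$ and $\omega=B$ shows that $X(\infty)-X(s)$ and $Y(\infty)-Y(s)$ are integrable, with bounds that are uniform in $D^0$. As $u\to0$, Eq.~\eqref{eq:product} becomes the Leibniz rule, so $\omega(0+)=\partial\omega$. Letting $s\to\infty$ in Eq.~\eqref{eq:offdiag} proves (b).

For (d), note that $F=L(\theta A+B/\theta)-[AB]-[BA]$ is a Gram array for each $\theta>0$. Take $u<u'$ with $t(u)<t(u')$. Adding one replica at a time with the Ghirlanda-Guerra identities, we find in the support two groups of $r$ replicas with data $\omega(u')$ inside each group and $\omega(u)$ between the groups. The squared distance between the two group means, computed with $F$, is $2(F(u')-F(u))+O(1/r)$. Hence $F(u)$ is nondecreasing. By Eq.~\eqref{eq:offdiag}, the increment of $\omega(u)$ is $\int s\,\dd\omega_s$ over the corresponding range of $s$. Since $\dd(XY)\ge\delta(\dd X+\dd Y)$, we obtain
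\[
L(\theta\Delta A+\Delta B/\theta)\ge2\delta(\Delta A+\Delta B).
\]
Optimizing over $\theta$ proves (d).
\end{proof}

\subsection{Spectral Form of the Data}\label{sec:spectral}

For a polynomial $g$ define
\[
\cN^v(g)=[g(AB)A],\qquad \cN(g)=[g(AB)],\qquad \cN^h(g)=[Bg(AB)].
\]
Fix a path and let $Z(s)=X(s)Y(s)$. Conjugation by $X^{1/2}$ makes $Z$ symmetric. Its eigenvalues are therefore at least $\delta^2$, and its spectral projections $E_s(\cdot)$ are uniformly bounded, though they need not be orthogonal. For each such projection $E$, the matrices
\[
EX=XE^T=EXE^T\qquad\text{and}\qquad YE=E^TY=E^TYE
\]
are positive semidefinite. For $k=2$ we write $\lambda_+(s)\ge\lambda_-(s)$ for the eigenvalues, and $P^\pm_s$ for the projections when the eigenvalues differ. We also put
\[
c_\pm=\lambda_\pm(\infty),\qquad P^\pm=P^\pm_\infty,\qquad s_\pm(t)=\inf\{s\ge1:\lambda_\pm(s)>t\}.
\]

\begin{lemma}\label{lem:frozen}
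The functions $\lambda_\pm$ are nondecreasing. If one of them takes the same value $\lambda$ at $s$ and $s'$, where $s<s'\le\infty$, then there are nonzero vectors $p,q$ with $Xq=\sqrt\lambda\,p$ and $Yp=\sqrt\lambda\,q$ at both $s$ and $s'$. In particular $p$ is a right eigenvector and $q$ a left eigenvector of both $Z(s)$ and $Z(s')$.
\end{lemma}

\begin{proof}
We have
\[
\lambda_+^{1/2}=\max_{p,q}\frac{2\,p\cdot q}{p^TX^{-1}p+q^TY^{-1}q},\qquad
\lambda_-^{-1/2}=\max_{p,q}\frac{2\,p\cdot q}{q^TXq+p^TYp},
\]
and maximizers satisfy the stated equations. Both denominators are monotone in $s$. If the two maxima agree, a maximizer for the larger denominator is also a maximizer for the smaller one.
\end{proof}

For two matrices $Z,Z'$ of this kind,
\[
g(Z)-g(Z')=\sum_{\lambda,\lambda'}\frac{g(\lambda)-g(\lambda')}{\lambda-\lambda'}\,E(\{\lambda\})\,(Z-Z')\,E'(\{\lambda'\}),
\]
where the quotient means $g'(\lambda)$ if $\lambda=\lambda'$. By Eq.~\eqref{eq:rep}, the three functionals are therefore bounded by $C\|g\|_{C^1[0,C]}$, uniformly on $\cZ_k$, and they extend to $C^1$ functions. So the data determine finite matrix-valued measures $\pi^v,\pi,\pi^h$ with
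\[
\cN^v(g)=\int g'\,\dd\pi^v,\qquad\cN(g)=\int g'\,\dd\pi,\qquad\cN^h(g)=\int g'\,\dd\pi^h\qquad\text{when }g(0)=0 .
\]
Let $K=A_0Y(\infty)+X(\infty)B_0$. We read off three facts from Eq.~\eqref{eq:rep}.

First, away from the eigenvalues of $Z(\infty)$, the functionals are themselves measures:
\begin{equation}\label{eq:bulk}
(\cN^v,\cN,\cN^h)=-\int_1^\infty\big(E_s(\cdot)X(s),\ E_s(\cdot),\ Y(s)E_s(\cdot)\big)\,\dd s .
\end{equation}

Second, $\pi^v,\pi,\pi^h$ have atoms only at eigenvalues $c$ of $Z(\infty)$. With $E=E_\infty(\{c\})$, and $X,Y$ evaluated at $\infty$, these atoms are
\begin{equation}\label{eq:atoms}
\begin{gathered}
\pi(\{c\})=EKE,\\
\pi^v(\{c\})=EKEX=E(cA_0+XB_0X)E^T,\qquad
\pi^h(\{c\})=E^T(YA_0Y+cB_0)E .
\end{gathered}
\end{equation}
The last two are positive semidefinite, and
\begin{equation}\label{eq:noatom}
\pi^v(\{c\})=0\quad\Longrightarrow\quad EA_0=B_0E=0\quad\Longrightarrow\quad EK=KE=0 .
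\end{equation}

Third, the rest of $\pi$ has a right-continuous density $\pi(t)$. For $k=2$ it vanishes for $t\ge c_+$, and otherwise
\begin{equation}\label{eq:density}
\pi(t)=\begin{cases}
\displaystyle s_+(t)I+\int_{s_+(t)}^{s_-(t)}P^-_s\,\dd s,& t<c_-,\\[3mm]
\displaystyle s_+(t)P^++\int_{s_+(t)}^\infty(P^+-P^+_s)\,\dd s+\frac{P^+KP^-+P^-KP^+}{c_+-c_-},& c_-\le t<c_+ .
\end{cases}
\end{equation}
Its trace is $s_+(t)+s_-(t)$ in the first range and $s_+(t)$ in the second.

\paragraph{A single replica.}
Write $x_l(s),y_l(s)$ for a scalar path of replica $l$. Let $z_l=x_ly_l$ and $\bar c_l=z_l(\infty)$. Since both factors are nondecreasing, $x_l(s)=\theta_l(z_l(s))$ for a function $\theta_l$, which we set equal to $1$ at values not taken by $z_l$ on $[1,\infty]$. The density is
\begin{equation}\label{eq:scalar}
\pi_{ll}(t)=\inf\{s\ge1:z_l(s)>t\}\quad\text{for }t<\bar c_l,\qquad \pi_{ll}(t)=0\quad\text{for }t\ge\bar c_l .
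\end{equation}
Comparing traces shows that any path of a pair has $c_+=\max(\bar c_1,\bar c_2)$.

A scalar path is determined by its data through Eq.~\eqref{eq:rep}. Indeed, Eq.~\eqref{eq:scalar} gives $z_l$. By Eq.~\eqref{eq:bulk}, $\theta_l=\dd\cN^v_{ll}/\dd\cN_{ll}$ below $\bar c_l$, which gives $x_l(s)$ as long as $z_l(s)<\bar c_l$. If $z_l$ reaches $\bar c_l$ at finite $s$, the final value of $x_l$ is the ratio of the atoms of $\pi^v$ and $\pi$. If those atoms vanish, then $A_0=B_0=0$ and the final value is fixed by Eq.~\eqref{eq:rep} with $\omega=A$.

We define the functions in Theorem~\ref{thm:main} to be those of this path:
\[
A^{(l)}(1/s)=A_{ll}-T_sA,\qquad B^{(l)}(1/s)=B_{ll}-T_sB .
\]
They depend on $s$ only through $z_l(s)$. Theorem~\ref{thm:main}(c) is now Proposition~\ref{prop:path}(d).

\subsection{Rigidity of Pairs}

The path of a pair need not be unique, and its matrices need not commute. The next three lemmas show that zero cost restricts it severely. We write $e_1,e_2$ for the coordinate vectors of $\R^2$.

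\begin{lemma}\label{lem:ratio}
Take a path for an element of $\cZ_2$ with $\bar c_1=\bar c_2$. For almost every $s$, and each eigenvalue $\lambda\notin\{c_-,c_+\}$ of $Z(s)$ with projection $E$,
\begin{equation}\label{eq:ratio}
EX(s)\,e_l=\theta_l(\lambda)\,Ee_l,\qquad l=1,2 .
\end{equation}
Consequently $E_{ll}\ge0$, with equality only if $Ee_l=E^Te_l=0$. If $E=I$, then $X(s)$ is diagonal. If the data are symmetric, then $E$ is an orthogonal projection.
\end{lemma}

\begin{proof}
Consider the measure $\theta_l^{-1}\cN^v_{ll}+\theta_l\lambda^{-1}\cN^h_{ll}-2\cN_{ll}$ in the variable $\lambda$, away from $c_\pm$. Computed from the scalar path of replica $l$ by Eq.~\eqref{eq:bulk}, it vanishes. Computed from the path of the pair, using $YE=\lambda X^{-1}E$, it equals
\[
-\int_1^\infty\sum_\lambda\Big|\theta_l(\lambda)^{-1/2}X^{1/2}E^Te_l-\theta_l(\lambda)^{1/2}X^{-1/2}Ee_l\Big|^2\,\delta_\lambda\,\dd s .
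\]
This proves Eq.~\eqref{eq:ratio}. In particular $\theta_lE_{ll}=|X^{1/2}E^Te_l|^2$ and $\theta_lEe_l=XE^Te_l$, which give the claims about $E_{ll}$ and about $E=I$. For symmetric data $\theta_1=\theta_2$, so $E=EX/\theta_1$ is a symmetric matrix.
\end{proof}

The following lemma is the central step. It says that two replicas cannot share only a part of the density $\pi$.

\begin{lemma}\label{lem:gap}
For symmetric data in $\cZ_2$ and any $t>0$, the number $\pi_{11}(t)-\pi_{12}(t)$ does not lie in the open interval $(0,\pi_{11}(t))$.
\end{lemma}

\begin{proof}
Fix $t$ and $p>0$. Let $\mathcal B$ be the set of symmetric $D\in\cZ_2$ with $\pi_{11}(t)=p$ and
\[
m(D):=\pi_{11}(t)-\pi_{12}(t)\in(0,p).
\]
Suppose that $\mathcal B$ is nonempty, and let $m=\inf_{\mathcal B}m(D)<p$. Take $D\in\mathcal B$ and a path for it. The matrix $\pi(t)$ has eigenvalues $m(D)$ and $2p-m(D)$, so it is positive definite. In particular $t<c_+$.

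\emph{Step 1: $t<c_-$.} Suppose instead that $c_-\le t<c_+$. By Lemma~\ref{lem:ratio}, $P^+_s$ is orthogonal for almost every $s$ with $t<\lambda_+(s)<c_+$. By Lemma~\ref{lem:frozen}, $P^+_s=P^+$ whenever $\lambda_+(s)=c_+$.

We claim that $P^+$ is orthogonal too. If $\lambda_+$ never reaches $c_+$, then $P^+$ is a limit of orthogonal projections. If the atom $\pi(\{c_+\})$ is nonzero, it is a symmetric matrix and a multiple of $P^+$. In the remaining case, Eqs.~\eqref{eq:noatom} and \eqref{eq:density} show that the symmetric matrices $\pi(t')$ converge to a positive multiple of $P^+$ as $t'\uparrow c_+$. This proves the claim.

For a unit vector $e$ with $P^+e=0$, Eq.~\eqref{eq:density} now gives $e^T\pi(t)e=-\int_{s_+(t)}^\infty e^TP^+_se\,\dd s\le0$. This contradicts positive definiteness.

\emph{Step 2: halving.} Write $s_\pm=s_\pm(t)$ and $e=(1,-1)/\sqrt2$. By Lemma~\ref{lem:ratio}, $P^\pm_s$ are orthogonal for almost every $s\in(s_+,s_-)$. Eq.~\eqref{eq:density} gives
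\begin{equation}\label{eq:m}
s_++s_-=2p,\qquad m(D)=s_++\int_{s_+}^{s_-}e^TP^-_se\,\dd s\ \ge\ s_+\ \ge\ 1 .
\end{equation}
Thus $m\ge1$ and $s_+<p<s_-$.

For $s\in(s_+,s_-)$ and $l=1,2$, Proposition~\ref{prop:path}(c) supplies new symmetric data in $\cZ_2$. They again have $\pi_{11}(t)=p$, and their value of $\pi_{11}(t)-\pi_{12}(t)$ is
\begin{equation}\label{eq:Theta}
\Theta_l(s)=\Big(sP^+_s-\int_{s_+}^sP^+_r\,\dd r\Big)_{ll},\qquad\text{with}\quad\Theta_1(s)+\Theta_2(s)=s_+ .
\end{equation}
To see this, note that $T_s$ applied to $g(AB)$, with $g(0)=0$, is the integral of $g'(t)$ against $sE_s((t,\infty))-\int_1^sE_r((t,\infty))\,\dd r$. This density is right-continuous, so the identification holds at every $t$.

By the definition of $m$, no $\Theta_l(s)$ lies in $(0,m)$. For almost every $s$, the larger of the two lies in $[s_+/2,s]$, so $s\ge m$. Hence $s_+\ge m$.

Now let $D$ vary so that $m(D)\to m$. By Eq.~\eqref{eq:m},
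\[
s_+\to m,\qquad s_-\to2p-m>m,\qquad\int_{s_+}^{s_-}e^TP^-_se\,\dd s\to0 .
\]
A rank-one orthogonal projection $P$ on $\R^2$ satisfies $|P_{11}-\frac12|\le(e^TPe)^{1/2}$. It follows that $\int_{s_+}^{s_-}|\Theta_1(s)-m/2|\,\dd s\to0$. So $\Theta_1(s)\in(0,m)$ for some $D$ and some $s$, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:diagonal}
Take a path for an element of $\cZ_2$ with $\bar c_1=\bar c_2$. Then $X(s)$ and $Y(s)$ are diagonal whenever $\lambda_-(s)<c_-$.
\end{lemma}

\begin{proof}
Fix $t<c_-$ and let $s\in(s_+(t),s_-(t))$. Eq.~\eqref{eq:Theta} still describes the data supplied by Proposition~\ref{prop:path}(c), whose diagonal density is now $\pi_{ll}(t)$. Some $l$ has $\Theta_l(s)>0$, and Lemma~\ref{lem:gap} then gives $\Theta_l(s)\ge\pi_{ll}(t)$. On the other hand, Eq.~\eqref{eq:density} gives
\[
\pi_{ll}(t)-\Theta_l(s)=s\,(P^-_s)_{ll}+\int_s^{s_-(t)}(P^-_r)_{ll}\,\dd r .
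\]
By Lemma~\ref{lem:ratio}, for almost every $s$ both terms are nonnegative. So $(P^-_s)_{ll}=0$, and $P^-_s$ is a coordinate projection. Since $P_s^-X$ and $YP_s^-$ are symmetric, $X$ and $Y$ are diagonal.

Letting $t$ run over the rationals covers almost every $s$ with $\lambda_-(s)<\min(\lambda_+(s),c_-)$. The case $\lambda_+(s)=\lambda_-(s)<c_-$ is the case $E=I$ of Lemma~\ref{lem:ratio}. Right-continuity removes the exceptional values of $s$.
\end{proof}

\subsection{The Unperturbed Gibbs Measure}

We now prove parts (a) and (b) of Theorem~\ref{thm:main}. We work in a limit of $G_N$ itself, where Eq.~\eqref{eq:algebra} holds with $k=1$. By the uniform $C^1$ bound and the use of regular conditional laws, it holds simultaneously for all $C^1$ test functions. These may therefore be chosen to depend on $\cF_n$.

\subsubsection{The Root of the Tree}

Apply Eq.~\eqref{eq:algebra} with $n=1$ to $g(AB)A$ and $Bg(AB)$:
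\[
\E\big(\cN^v_{12}(g)\,\cN^h_{21}(g)\,\big|\,\cF_1\big)=\cN^v_{11}(g)\,\cN^h_{11}(g)-\cN_{11}\big(t\,g(t)^2\big).
\]
Take $g(t)=\epsilon\varphi((t-\bar c_1)/\epsilon)$, where $\varphi$ is smooth and compactly supported with $\varphi'(0)=1$, and let $\epsilon\to0$. With $\rho_l=\big(\pi^v_{ll}(\{\bar c_l\})\,\pi^h_{ll}(\{\bar c_l\})\big)^{1/2}$, dominated convergence gives
\[
\E\rho_1^2=\E\,\pi^v_{12}(\{\bar c_1\})\,\pi^h_{21}(\{\bar c_1\})\le\E\,\rho_1\rho_2\,1_{\{\bar c_1=\bar c_2\}}\le\E\rho_1^2 .
\]
The first inequality holds because the atoms are positive semidefinite, and replica 2 has an atom only at $\bar c_2$. Both inequalities must be equalities. Hence almost surely $\rho_1=\rho_2$, and if $\rho_1>0$ then $\bar c_1=\bar c_2$ and $\pi^v(\{\bar c_1\})$ has rank one.

Under (F) we have $\rho_1>0$. Under either hypothesis, then, $\bar c_1=\bar c_2=c_+$, and Lemma~\ref{lem:diagonal} applies to the pair $(1,2)$.

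\subsubsection{The Branching Point}

Take a path for the pair $(1,2)$. Put $c=c_-$ and $s_*=\inf\{s:\lambda_-(s)=c\}\in[1,\infty]$. For $s<s_*$ the path is diagonal. By monotonicity there is an index $\ell$ with $X_{\ell\ell}(s)Y_{\ell\ell}(s)<c$ for all $s<s_*$. We will show that there is a sign $\varepsilon$, equal to $1$ under (F), such that
\begin{equation}\label{eq:pair}
\pi_{12}=\pi_{21}=\varepsilon\,\pi_{11}|_{[c,\infty)}=\varepsilon\,\pi_{22}|_{[c,\infty)} .
\end{equation}
Below $c$ the measure $\pi$ is diagonal by Eq.~\eqref{eq:density}, so only $[c,\infty)$ needs attention. Let $\Pi_\varepsilon$ be the orthogonal projection onto $(1,\varepsilon)$.

\paragraph{Case I: $c<c_+$.}
The atom $\pi^v(\{c\})$ has zero diagonal, so it vanishes. By Eq.~\eqref{eq:noatom}, $P^-A_0=B_0P^-=0$ and $P^-K=KP^-=0$.

By Eq.~\eqref{eq:scalar}, $\tr\pi(t)$ is nondecreasing on $(0,c_+)$. Comparing its values on the two sides of $c$ gives
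\[
s':=s_+(c)\ge s_+(c-)+s_*>s_* .
\]
Thus $s_*$ is finite and $Z(s)=cI$ on $[s_*,s')$. On this interval $X$ and $Y$ are constant, because they are monotone and $\det XY$ is constant.

By Lemma~\ref{lem:frozen}, $P^-X(s)$ and $Y(s)P^-$ are constant and symmetric for $s\ge s_*$. Therefore $P^+X(s)$ and $Y(s)P^+$ are scalar multiples of their values at $\infty$. It follows that $\pi$ is a scalar multiple of $P^+$ on $[c,\infty)$, and that $\cN^v$ is a nonzero scalar multiple of $P^+X(\infty)$ on $(c,\infty)$.

Under (F), the bounds $A_0,B_0\succeq\gamma\one\one^T$ give $P^-\one=0$ and $\one^TP^-=0$, so $P^+=\Pi_1$. Under (S), the rank-one positive matrix $P^+X(\infty)$ has equal diagonal entries, so the range of $P^+$ is spanned by some $(1,\varepsilon)$. The diagonal entries of $P^+$ are also equal, so $P^+=\Pi_\varepsilon$. This proves Eq.~\eqref{eq:pair}.

We next identify $X(s_*)$. Write $X(s_*)=x_+P^++x_-P^-$, and let $\mathsf h(x)=(x,1,c/x)$. Near $c$, the functionals $(\cN^v,\cN,\cN^h)_{ll}$ are measures. Computing their masses at $c$ from the path of the pair and from the path of replica $l$ gives
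\begin{equation}\label{eq:hyperbola}
\frac{s_*}{2}\,\mathsf h(x_-)-\frac{s'-s_*}{2}\,\mathsf h(x_+)-\int_1^{s_*}1_{\{X_{ll}Y_{ll}=c\}}\,\mathsf h(X_{ll})\,\dd s=-J_l\,\mathsf h(\theta_l(c)),
\end{equation}
where $J_l$ is the length of $\{s:z_l(s)=c\}$. For $l=\ell$ the integral vanishes. Then $\mathsf h(x_+)$ is a convex combination of $\mathsf h(x_-)$ and $\mathsf h(\theta_\ell(c))$, with positive weight on the former. Strict convexity of $c/x$ forces $x_+=x_-=:x_*$. Thus
\[
X(s_*)=x_*I,\qquad Y(s_*)=(c/x_*)I .
\]
By monotonicity, $X_{11}=x_*$ wherever the indicator in Eq.~\eqref{eq:hyperbola} is nonzero for $l=1$. Consequently
\begin{equation}\label{eq:xstar}
\theta_1(c)=x_*\qquad\text{if }J_1>0 .
\end{equation}

\paragraph{Case II: $c=c_+$.}
Write $X=X(\infty)$, so that $Y(\infty)=cX^{-1}$ and the path is constant for $s\ge s_*$. If $\rho_1=0$, then $A_0=B_0=0$ and we take $\varepsilon=1$.

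If $\rho_1>0$, then $cA_0+XB_0X=ff^T$ for some $f\ne0$. With $f'=X^{-1}f$, we get $K=ff'^T$, while $A_0$ is a multiple of $ff^T$ and $B_0$ is a multiple of $f'f'^T$. Under (F), both $f$ and $f'$ must be parallel to $\one$. Under (S), $ff^T$ and $K$ each have equal diagonal entries, so $f$ and $f'$ are parallel to the same $(1,\varepsilon)$. In either case $A_0$, $B_0$ and $K$ are multiples of $\Pi_\varepsilon$, which proves Eq.~\eqref{eq:pair}. Also, $(1,\varepsilon)$ is an eigenvector of $X$, with eigenvalue $f_l^2/K_{ll}=\theta_l(c)$.

We claim that $X$ is diagonal. If $s_*=\infty$, this follows from Lemma~\ref{lem:diagonal}. Otherwise, subtract from $(\cN^v,\cN,\cN^h)_{\ell\ell}(g)$ the contribution of the finite measure on $(0,c)$. What remains is a combination of $g(c)$ and $g'(c)$. Put $\theta=\theta_\ell(c)$ and compare the coefficients of $g(c)$ for the path of the pair and the path of replica $\ell$. The component $\cN$ shows that $z_\ell$ first reaches $c$ at $s_*$, and the other two components give
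\[
s_*X_{\ell\ell}+(A_0)_{\ell\ell}=s_*\theta+A^{(\ell)}(0+),\qquad
s_*c\,(X^{-1})_{\ell\ell}+(B_0)_{\ell\ell}=s_*c/\theta+B^{(\ell)}(0+).
\]
Multiply the first equation by $c/\theta$ and the second by $\theta$, and add. On each side the terms without $s_*$ sum to $K_{\ell\ell}=\pi_{\ell\ell}(\{c\})$. We are left with $(X/\theta+\theta X^{-1}-2I)_{\ell\ell}=0$. Hence $Xe_\ell=\theta e_\ell$, and $X$ is diagonal.

The whole path $(X(s),Y(s))$ is now diagonal. Its $(1,1)$ entries, together with those of $A_0$ and $B_0$, satisfy Eq.~\eqref{eq:rep} for replica 1, so they form its scalar path. Therefore
\begin{equation}\label{eq:caseII}
A_{12}=(A_0)_{12}=\varepsilon A^{(1)}(0+),\qquad B_{12}=(B_0)_{12}=\varepsilon B^{(1)}(0+).
\end{equation}

In both cases Eq.~\eqref{eq:pair} determines $c$ and $\varepsilon$ from the data. For the pair $(a,b)$ we call them $c_{ab}$ and $\varepsilon_{ab}$.

\subsubsection{The Overlap Distribution}

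For $g(0)=0$ let $\Psi_g(c)=\int_{[c,\infty)}g'\,\dd\pi_{11}$. By Eq.~\eqref{eq:pair}, $\cN_{1b}(g)=\cN_{b1}(g)=\varepsilon_{1b}\Psi_g(c_{1b})$ for $b\ne1$. For the scalar path of replica 1, Eqs.~\eqref{eq:offdiag} and \eqref{eq:scalar} show that the off-diagonal value of $g(AB)$ at $u$ is $\Psi_g(z_1(1/u))$. The first line of Eq.~\eqref{eq:product} then gives
\[
\cN_{11}(g)\,\cN_{11}(\tilde g)-\cN_{11}(g\tilde g)=\int_0^1(\Psi_g\Psi_{\tilde g})(z_1(1/u))\,\dd u .
\]
So Eq.~\eqref{eq:algebra} with $i=j=1$ says that every product $\Psi_g\Psi_{\tilde g}$ has zero integral against
\[
\nu=n\,\mathrm{Law}(c_{1,n+1}\mid\cF_n)-\mathrm{Law}_U\big(z_1(1/U)\big)-\sum_{b=2}^n\delta_{c_{1b}} .
\]
Equivalently, $\nu([0,\min(t,t')])=0$ for $\pi_{11}\otimes\pi_{11}$-almost every $(t,t')$. The density of $\pi_{11}$ is at least one on $(0,\bar c_1)$, and $\nu$ is a measure of total mass zero on $[0,\bar c_1]$. Hence
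\begin{equation}\label{eq:GG}
\nu=0 .
\end{equation}

In particular, almost surely $c_{12}=z_1(s)$ for some finite $s$. We claim that for this $s$,
\begin{equation}\label{eq:overlap}
(A_{12},B_{12})=\varepsilon_{12}\big(A^{(1)}(1/s),\,B^{(1)}(1/s)\big).
\end{equation}
In Case II this is Eq.~\eqref{eq:caseII}.

In Case I we first check that $\theta_1(c)=x_*$. Almost surely, either $c$ is an atom of its conditional law given $\cF_1$, or that law charges $(c-\epsilon,c)$ for every $\epsilon>0$. In the first event Eq.~\eqref{eq:xstar} applies. In the second, Eq.~\eqref{eq:bulk} shows that there are values $t\uparrow c$ at which $(\theta_1(t),t/\theta_1(t))$ lies both on the path of replica 1 and on the curve $(X_{11},Y_{11})$. These points are below both $(\theta_1(c),c/\theta_1(c))$ and $(x_*,c/x_*)$ in each coordinate. The product of their coordinates tends to $c$, so they converge to both, and again $\theta_1(c)=x_*$.

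By Eq.~\eqref{eq:rep}, $[A]$ equals $s_*x_*I-\int_1^{s_*}X$ plus a multiple of $\Pi_\varepsilon$. Thus
\[
A_{11}-\varepsilon A_{12}=x_*+\int_1^{s_*}\big(x_*-X_{11}(r)\big)\,\dd r=x_*+\big(\cN^v_{11}-x_*\cN_{11}\big)\big((0,c)\big).
\]
Evaluated on the path of replica 1, the last expression is $T_sA=A_{11}-A^{(1)}(1/s)$. The same argument applies to $B$, and Eq.~\eqref{eq:overlap} follows.

Eqs.~\eqref{eq:GG} and \eqref{eq:overlap} prove Theorem~\ref{thm:main}(b). They also prove the statements about signs in (a), since under (F) the functions $A^{(1)},B^{(1)}$ dominate the contribution of the constant coordinates.

\subsubsection{Ultrametricity}

Let $g\in C^1$ vanish on $[0,c_{12}]$, and put $e=(1,-\varepsilon_{12})$. By Eq.~\eqref{eq:pair}, the $2\times2$ matrices $\cN(g)$ and $\cN(g^2)$ of the pair $(1,2)$ both annihilate $e$. Contracting Eq.~\eqref{eq:algebra} for $n=2$ with $e$ on both sides gives
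\[
2\,\E\Big(\big(\cN_{13}(g)-\varepsilon_{12}\cN_{23}(g)\big)^2\,\Big|\,\cF_2\Big)=|\cN(g)e|^2-e^T\cN(g^2)e=0 .
\]
Hence $\pi_{13}=\varepsilon_{12}\pi_{23}$ on $(c_{12},\infty)$ almost surely. Comparing the sets on which the densities are nonzero, we get
\[
\max(c_{13},c_{12})=\max(c_{23},c_{12}).
\]
By exchangeability, the two largest of $c_{12},c_{13},c_{23}$ coincide, say $c_{12}\le c_{13}=c_{23}$. Eq.~\eqref{eq:overlap} for replica 3 gives $|A_{13}|=|A_{23}|$, and for replica 1 it gives $|A_{12}|\ge|A_{13}|$. The same holds for $B$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Application: Restricted and Deep Boltzmann Machines}\label{sec:RBM}

\begin{proof}[Proof of Theorem~\ref{thm:RBM}]
Use the embedding in Eq.~\eqref{eq:embed}, with $\mu_N$ the Gibbs measure of the barred parameters. Hypothesis (F) is immediate, so we check (T).

Outside an event of probability $e^{-cN}$, the noisy parameters obey Eq.~\eqref{eq:bounded} with a larger constant. Condition on them and on the hidden spins of four replicas. The visible spins are then independent, and their fields $Wh^a+b^{(v)}$ have total squared norm $O(N)$. At half of the sites or more, all four fields are therefore bounded by a constant. At each such site, each of the 16 values of $(v^1_i,\dots,v^4_i)$ has probability at least some $p_0>0$.

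By Chernoff's bound, each value occurs at least $p_0N_v/4$ times, except with exponentially small probability. In that case $(R^v_{ab})_{a,b\le4}\succeq4p_0I$. The hidden layer is treated in the same way, so (T) holds.

Up to the constant coordinates, $A$ and $B$ are positive multiples of $R^v$ and $R^h$. So (i) is Theorem~\ref{thm:main}(a). The points $(A_{12},B_{12})$ and $(A_{13},B_{13})$ both lie on the curve $(A^{(1)},B^{(1)})$, so (ii) follows from Theorem~\ref{thm:main}(c).
\end{proof}

The noise cannot be omitted. Consider three decoupled bipartite ferromagnets, occupying fractions $0.7$, $0.2$ and $0.1$ of each layer, each with spontaneous visible magnetization $m$. This RBM obeys Eq.~\eqref{eq:bounded}. Its states $(+,+,+)$, $(+,-,+)$ and $(+,+,-)$ have overlaps $0.6m^2$, $0.8m^2$ and $0.4m^2$, which are not ultrametric.

Theorem~\ref{thm:RBM} also makes the two regimes suggested in \cite{HPG} precise. With an unrestricted hidden layer and unrestricted weights, an RBM can approximate any distribution \cite{LRB}. In the regime of Theorem~\ref{thm:RBM} it cannot do so robustly. Suppose that triples of data points violate ultrametricity by $\epsilon$ with probability at least $\epsilon$. A coupling that changes a fraction $p$ of the visible spins on average changes each overlap by at most $4p$ on average. Hence, with probability tending to one, the noisy RBM stays a distance of order at least $\epsilon^2$ from the data in normalized Hamming transport distance, however it was trained.

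Because $\mu_N$ is arbitrary, depth causes no new difficulty. A Deep Boltzmann Machine has layers $s^{(1)},\dots,s^{(\Lambda)}$ of binary spins and Hamiltonian
\[
H=-\sum_{I=1}^{\Lambda-1}(s^{(I)})^TW^{(I)}s^{(I+1)}-\sum_{I=1}^{\Lambda}b^{(I)}\cdot s^{(I)} .
\]

\begin{corollary}
Fix $\Lambda\ge2$ and $\beta>0$, and let each layer hold a positive limiting fraction of the spins. Let every weight matrix and bias vector have the form of Eqs.~\eqref{eq:noise} and \eqref{eq:bounded}, with positive noise strengths. In every subsequential limit, each layer is ultrametric, and all layers order the sides of a triangle in the same way. In particular the overlap of the whole network is ultrametric.
\end{corollary}

\begin{proof}
Fix $I$ and condition on all the noise except that in $W^{(I)}$, $b^{(I)}$ and $b^{(I+1)}$. With probability tending to one, the conditioned parameters obey Eq.~\eqref{eq:bounded} with a larger constant. Summing out the other layers gives a measure of the form of Eq.~\eqref{eq:G}. Hypothesis (T) holds with a fixed $\delta$ by the argument above, since the spins of one layer are independent given all the others.

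Theorem~\ref{thm:main} holds for every sequence of reference measures. So the conditional probability that layers $I$ and $I+1$ violate (i) or (ii) by a fixed amount tends to zero uniformly. Both properties therefore hold in the limit for all adjacent layers, and (ii) carries the ordering from each layer to the next.
\end{proof}

\section{Application: The Bipartite Sherrington-Kirkpatrick Model}\label{sec:SK}

In the bipartite SK model of \cite{HPG}, the mean weights form a rank-one matrix of bounded norm and the mean biases are constant. Theorem~\ref{thm:RBM} and Theorem~\ref{thm:main} therefore apply at every point of its phase diagram where the weights and both biases have positive variance. The replica symmetry breaking calculations and simulations of \cite{HPG} were carried out for centered weights and zero biases. There (F) fails, but we can verify (S) and also prove convergence along the full sequence.

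\begin{theorem}\label{thm:SK}
Let $\bar W=0$, let all biases vanish, and fix $\beta,w>0$ and $\alpha_v\in(0,1)$. There are deterministic nondecreasing functions $q^{v},q^{h}:(0,1]\to[0,1)$ such that
\[
(R^v_{12},R^h_{12})\longrightarrow\varepsilon\,\big(q^{v}(U),q^{h}(U)\big)\qquad\text{in law},
\]
where $U$ is uniform and $\varepsilon$ is an independent fair sign. The array $(|R^v_{ab}|,|R^h_{ab}|)$ converges in law. Its limit is ultrametric and synchronized, and satisfies the Ghirlanda-Guerra identities. This limit is unchanged if any deterministic function $V_N$ with $\max|V_N|=o(N)$ is added to the Hamiltonian.
\end{theorem}

\begin{proof}
Hypothesis (T) holds as in Sec.~\ref{sec:RBM}. For (S) we use the familiar fact that the disorder is log-concave given a spin configuration. Flipping one spin together with the corresponding row or column of $M$ preserves both the joint law and the data. So the data of one replica have the law they would have given that all its spins equal $1$. Under this conditioning, $M$ has density proportional to
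\[
\exp\big(-N|M|^2/2+N\xi^TM\eta-\log Z(M)\big).
\]
The log partition function $\log Z(M)$ is convex. Lipschitz functions therefore satisfy the Gaussian concentration inequality under this density \cite{Ledoux}, which gives
\[
\Prob\big(|[\omega]_{11}-\E[\omega]_{11}|>\epsilon\big)\le2e^{-c_\omega N\epsilon^2}.
\]

Adding $V_N$ changes the law of finitely many replicas by a factor of at most $e^{o(N)}$. It therefore preserves (T), and the data of one replica concentrate around the same numbers. Take a subsequence along which all the $\E[\omega]_{11}$ converge. Then (S) holds with or without $V_N$, and Theorem~\ref{thm:main} applies with the same deterministic functions $A^{(1)},B^{(1)}$. Part (b) becomes the usual Ghirlanda-Guerra identities, which together with ultrametricity determine the law of the array of absolute values \cite[Ch.~2]{Book}. Without $V_N$, the global spin flip symmetry makes the common sign of $R^v_{12}$ and $R^h_{12}$ fair.

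It remains to show that the limit does not depend on the subsequence. Let $H_{ij}$, for $i+j\ge1$, be independent Gaussian processes with covariances $N(R^v)^{2i}(R^h)^{2j}$. Add $\sum\vartheta_{ij}H_{ij}$ to $-\beta H$, where $0<\vartheta_{ij}\le\epsilon/(i+j)!$. Chen, Issa and Mourrat \cite[Thm.~1.1]{CIM} proved that the free energy converges for every multi-species model with centered Ising spins whose covariance is an absolutely convergent power series in the overlaps. The limit is convex in each $\vartheta_{ij}$. So for each $\epsilon$ we can choose $\vartheta$ at which all its partial derivatives exist. At such a point the derivatives of the finite-$N$ free energies converge, and by Gaussian integration by parts so do all the moments $\E(R^v_{12})^{2i}(R^h_{12})^{2j}$.

Fix a sequence $\epsilon\to0$ along which these limiting moments converge, say to $m_{ij}$. Along any subsequence of $N$ as above, let $\epsilon$ tend to zero through this sequence so slowly that the perturbed moments tend to $m_{ij}$. The maximum of the perturbation is then $o(N)$ in probability. Conditioning on it and using the invariance just proved, we find that the unperturbed moments also tend to $m_{ij}$. These numbers do not depend on the subsequence, and they determine the law of $(|R^v_{12}|,|R^h_{12}|)$.
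\end{proof}

Theorem~\ref{thm:SK} justifies the Parisi ansatz for the overlaps in \cite{HPG}, including the use of a single tree for both layers and the resulting three-replica law of \cite{MPSTV}.

\section{Conclusion}\label{sec:conclusion}

We have shown that ultrametricity in a layered Boltzmann machine does not depend on the weights being identically distributed, centered or symmetric in any way. Bounded parameters and any fixed amount of Gaussian noise suffice at every temperature. The noise makes products of replica matrices observable, and this is enough to force a tree shared by all layers.

Several questions are left open. The results concern equilibrium samples and noise that is independent of training. They do not directly describe the data-seeded Gibbs chains used in \cite{HPG}, or the correlated noise of stochastic gradient descent. The proof gives no rate of convergence, and it would be useful to know how fast the noise may vanish with $N$. We have not excluded the possibility that, under (F), different replicas have different order parameters below their branching point.

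Finally, the theorems say that the states form a tree, but not how many levels it has. At high temperature it is trivial. Theorem~\ref{thm:main} suggests a way to investigate this for a given trained network, since the generalized overlaps of one equilibrium sample require only repeated multiplication by the noise matrix, and in the large-$N$ limit they determine the whole order parameter.

\end{document}
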